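# Douglas-Rachford splitting for optimal control: the control costs that guarantee strong cluster points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caffier, Malisani and Pfeiffer proved that the Douglas-Rachford iterates for a control-affine optimal control problem have strong cluster points when the control cost is strongly convex and the initial control is piecewise 1/2-Hölder continuous. Among convex control costs with bounded domain, we determine those for which this conclusion holds for all dynamics and state costs of their class: they are the essentially strictly convex ones. For any other control cost, we construct a convex problem for the double integrator, with a smooth time-dependent state cost and a unique solution, on which the iterates have no strong cluster point for any stepsize and any 1/2-Hölder initial control.

## 1 Introduction

This article studies when the Douglas-Rachford splitting (DRS) method, applied to a continuous-time optimal control problem, produces controls that converge in norm along a subsequence. Our aim is to find how far the convergence theorem of [9] can be extended.

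Subsections 1.1 and 1.2 fix the notation and the problem. Subsection 1.3 recalls the method and the earlier work, and Subsection 1.4 describes our results.

### 1.1 Notations

**Function spaces.** We work in $\mathcal H=L^2(0,T;\mathbb R^m)$, with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$ and the uniform norm is $\|\cdot\|_\infty$. The 1/2-Hölder continuous controls form the dense subspace $C^{0,1/2}$ of $\mathcal H$.

**Proximal operator.** We write $\operatorname{Prox}_{\gamma\phi}(u)$ for the set of minimizers of $\phi+\|\cdot-u\|^2/(2\gamma)$, and $R_{\gamma\phi}=2\operatorname{Prox}_{\gamma\phi}-\mathrm{Id}$. If $\phi$ is proper, convex and lower semicontinuous (lsc), both maps are single-valued and nonexpansive [3].

### 1.2 The optimal control problem

**Problem 1.1.** Given $0=\tau_0<\dots<\tau_J=T$, minimize $\phi=\phi_1+\phi_2$ over $\mathcal H$, where
$$
\phi_1(u)=\int_0^T\big(\ell_0(u(t))+\ell_1(x[u](t))\big)\,dt+g(x[u](T)),\qquad
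\phi_2(u)=\sum_{j=0}^{J-1}\int_{\tau_j}^{\tau_{j+1}}\psi_j(u(t))\,dt,
$$
and $x[u]$ solves $\dot x=f_0(x)+f_1(x)u$, $x(0)=x_0$.

This formulation includes stochastic problems on finite scenario trees [9, Section 5]. It also includes time-dependent state costs, since time can be appended to the state. A control $u$ is *stationary* if $0\in\nabla\phi_1(u)+\partial\phi_2(u)$.

**Assumption A.**

1. The maps $\ell_1,g,f_0,f_1$ have locally Lipschitz derivatives, $\ell_1$ and $g$ are bounded below, and $f_0,f_1$ grow at most linearly.
2. The function $\ell_0$ is convex, bounded below, and has a Lipschitz gradient.
3. Each $\psi_j$ is proper, convex, lsc, and has a bounded domain.

This is Assumption C of [9] without strong convexity of $\ell_0$. We require $\nabla\ell_0$ to be globally Lipschitz, as the proof in [9, Appendix 6.4] does.

We call $h=\ell_0+\psi_j$ a *control cost*, and we consider the condition
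$$
\text{for every }q\in\mathbb R^m,\quad h-\langle q,\cdot\rangle\ \text{ has exactly one minimizer.}\tag{U}
$$
Equivalently, $h$ is essentially strictly convex, that is, strictly convex on each convex subset of $\operatorname{dom}\partial h$ [14, Theorems 25.1 and 26.3].

### 1.3 The Douglas-Rachford splitting method

A *DRS sequence* is a sequence satisfying
$$
v_k\in\operatorname{Prox}_{\gamma_k\phi_1}(u_k),\qquad
w_k=\operatorname{Prox}_{\gamma_k\phi_2}(2v_k-u_k),\qquad
u_{k+1}=u_k+w_k-v_k,\tag{1}
$$
with stepsizes $\gamma_k>0$ that are eventually constant. Its *residual* is $v_k-w_k$, and its cluster points are understood to be those of $(v_k)$. If $\phi_1$ is convex, the residual always tends to zero [3, Theorem 26.11].

**Convergence results.** Building on [15], the authors of [9] give an adaptive algorithm that generates a DRS sequence with vanishing residual [9, Theorem 3.7]. They obtain strong cluster points when $\ell_0$ is strongly convex and $u_0$ is piecewise 1/2-Hölder continuous [9, Theorem 4.9]. They leave open whether weak cluster points are stationary in their abstract setting [9, Remark 2.9].

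For gradient-type methods, strong convergence results are available with a quadratic control cost [12] and for bang-bang solutions [13]. The double integrator with quadratic control cost is a standard test problem for DRS [2].

**Counterexamples.** In Hilbert spaces, strong convergence can fail for convex gradient flows [1], the proximal point method [10] and alternating projections [11]; see also [4]. The closest results to ours are those of Bùi and Combettes [7] and Bùi, Luo and Wang [8]. They show that DRS can converge only weakly, in [8] for a subspace and a cone.

Both examples use Hundal's cone, which is defined through infinitely many coordinates, and they follow one chosen orbit. Which realistic structures exclude such behavior is the subject of [5]. In Problem 1.1, the state cost depends at each time on finitely many numbers linked by a differential equation, so these examples do not apply.

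### 1.4 Contributions and main result

Under Assumption A, condition (U) is the exact replacement for strong convexity (Theorem 4.2). Our contributions are the following.

1. If (U) holds, every DRS sequence with vanishing residual is relatively compact, whatever the initial control. Weak cluster points of such sequences are stationary even without (U). This is Theorem 2.1.
2. If (U) fails, there is a convex problem for $\ddot y=u$, with the given control cost and a $C^\infty$ time-dependent state cost, on which **no** DRS sequence started in $C^{0,1/2}$ has a strong cluster point. For each constant stepsize, the failure extends to an open dense set of initial controls. This is Theorem 4.1, our main contribution. It applies already to $m=1$, $\ell_0=0$ and the constraint $|u|\le1$.
3. Under the abstract assumptions of [9], the iterates can converge weakly to a nonstationary point (Corollary 4.3).

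We borrow from [11] the idea of turning a vector, with little loss of length, by many projections through small angles. The new difficulty is to realize these projections by a cost that sees only position and velocity, while the controls stay bounded. Lemma 3.7 does this through a duality argument on Wronskians. A separate confinement step lets one cost treat all initial controls and stepsizes.

### 1.5 Organization of the paper

Section 2 proves the positive statements. Section 3 constructs the example in a normalized setting. Section 4 removes the normalization and derives the main results. Two technical proofs are in the appendix.

## 2 DRS without strong convexity

Let $p[u]$ be the costate associated with $u$, and set $\zeta[u]=-f_1(x[u])^\top p[u]$. We use two facts from [9, Lemma 4.1 and Appendix 6.4], whose proofs do not involve strong convexity. First,
$$
\nabla\phi_1(u)=\nabla\ell_0(u)-\zeta[u].\tag{2}
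$$
Second, $x[u]$ and $p[u]$ are bounded in the 1/2-Hölder norm when $u$ ranges over a bounded subset of $\mathcal H$.

The next proof is a standard use of strict convexity, in the spirit of [16].

**Theorem 2.1.** *Let Assumption A hold, and consider a DRS sequence with $v_k-w_k\to0$.*

1. *Every weak cluster point of $(v_k)$ is stationary.*
2. *If each $h_j=\ell_0+\psi_j$ satisfies* (U)*, then $(v_k)$ is relatively compact in $\mathcal H$.*

*Proof.* The $w_k$ are uniformly bounded, so $(v_k)$ is bounded in $\mathcal H$. Consider a subsequence with $v_k\rightharpoonup\bar v$. The state and costate equations are affine in the control, so Ascoli's theorem lets us pass to the limit in their integral forms. By uniqueness of their solutions, $\zeta[v_k]\to\zeta[\bar v]$ uniformly.

Adding the optimality conditions in (1) gives
$$
\zeta[v_k](t)+r_k(t)\in\partial h_j(w_k(t))\quad\text{for a.e. }t\in(\tau_j,\tau_{j+1}),\tag{3}
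$$
where $r_k=(v_k-w_k)/\gamma_k+\nabla\ell_0(w_k)-\nabla\ell_0(v_k)\to0$ in $\mathcal H$. The subdifferential of $u\mapsto\int\ell_0(u)+\phi_2(u)$ has a sequentially weak-strong closed graph. Hence $\zeta[\bar v]\in\nabla\ell_0(\bar v)+\partial\phi_2(\bar v)$, which proves the first claim.

For the second, extract again so that $r_k\to0$ almost everywhere. By (3), for a.e. $t$, every cluster point of $w_k(t)$ minimizes $h_j-\langle\zeta[\bar v](t),\cdot\rangle$. Under (U), $w_k$ therefore converges almost everywhere, and in $\mathcal H$ by dominated convergence. ∎

## 3 A counterexample for the double integrator

Throughout this section, $T=J=1$, $\psi=\psi_0$, $g=0$, and the dynamics is
$$
\dot x_1=x_2,\qquad\dot x_2=u,\qquad x(0)=0\in\mathbb R^m\times\mathbb R^m.\tag{4}
$$

**Assumption B.** The functions $\ell_0$ and $\psi$ satisfy Assumption A and are nonnegative. The set $Q=\{\ell_0+\psi=0\}$ spans a subspace $E\neq\{0\}$ and contains $\{a\in E:|a|\le\varrho\}$ for some $\varrho\in(0,1]$.

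The model case is $m=1$, $\ell_0=0$, with $\psi$ the indicator function of $[-1,1]$.

Let $D$ bound $|a|$ on $\operatorname{dom}\psi$, let $P$ be the orthogonal projection onto $E$, and fix a unit vector $b\in E$. We identify a scalar function $e$ with the control $eb$, and we set
$$
y_u=\langle b,x_1[u]\rangle,\qquad W(u,u')=y_u\dot y_{u'}-\dot y_uy_{u'}.
$$

### 3.1 State costs and basic properties

Consider the $C^\infty$ functions $\Lambda(t,x)$ on $\mathbb R\times\mathbb R^{2m}$ for which $\nabla_x\Lambda$ and $\nabla_x^2\Lambda$ are bounded on $[0,1]\times\mathbb R^{2m}$. With these two uniform seminorms and the local $C^\infty$ seminorms, they form a Fréchet space. Let $\mathcal L$ be the closed convex cone of those that are nonnegative and convex in $x$. A cost is *arbitrarily small* if it can be chosen in any prescribed neighborhood of $0$.

For $\Lambda\in\mathcal L$, put
$$
\Lambda[u]=\int_0^1\Lambda(t,x[u](t))\,dt,\qquad\phi_1(u)=\int_0^1\ell_0(u(t))\,dt+\Lambda[u].
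$$
Then $\phi_1$ is convex and nonnegative, with a Lipschitz gradient. For a constant stepsize, (1) reads $u_{k+1}=\mathsf T_{\Lambda,\gamma}u_k$, where
$$
\mathsf T_{\Lambda,\gamma}=\tfrac12(\mathrm{Id}+R_{\gamma\phi_2}R_{\gamma\phi_1}).
$$

We associate two convex sets with $\Lambda$:

- $Z(\Lambda)$ is the zero set of $\phi$. It consists of the $Q$-valued controls with $\Lambda[u]=0$.
- $O(\Lambda)$ is the interior of $\{u\in\mathcal H:\Lambda[u]=0\}$ for the norm $u\mapsto\|x[u]\|_\infty$.

Note that $O(\Lambda+K)=O(\Lambda)\cap O(K)$ for $\Lambda,K\in\mathcal L$.

**Lemma 3.1.**

1. *The point $\mathsf T_{\Lambda,\gamma}u$ is nonexpansive in $u$ and continuous in $(u,\gamma)$. For fixed $N$, the point $\mathsf T^N_{\Lambda,\gamma}u$ is continuous in $\Lambda$, uniformly for $u\in\mathcal H$ and bounded $\gamma$.*
2. *Let $c\in Z(\Lambda)$ and fix $\gamma$. Every point of $Z(\Lambda)$ is fixed by both proximal operators. Put $s_k=\nabla\phi_1(v_k)$ and $s_k'=(2v_k-u_k-w_k)/\gamma\in\partial\phi_2(w_k)$. Then*
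$$
a_k:=\|v_k-w_k\|^2+2\gamma\langle s_k,v_k-c\rangle+2\gamma\langle s_k',w_k-c\rangle
$$
*is summable, and*
$$
a_k\ge\|v_k-w_k\|^2+2\gamma\phi_1(v_k)+2\gamma\phi_2(w_k).\tag{5}
$$
*Moreover, $u_k-v_k\to0$, and all weak cluster points lie in $Z(\Lambda)$.*

*Proof.* See Appendix 5.1. ∎

Below, $\mathcal A$ denotes a nonempty compact set of pairs $(u,\gamma)\in\mathcal H\times(0,\infty)$.

**Definition 3.2.** The cost $\Lambda$ *steers $\mathcal A$ to a map $z:\mathcal A\to Z(\Lambda)$ within $\varepsilon$* if, for some $N$,
$$
\sup_{(u,\gamma)\in\mathcal A}\|\mathsf T^N_{\Lambda,\gamma}u-z(u,\gamma)\|<\varepsilon.\tag{6}
$$

The values of $z$ are fixed points, so (6) then holds for all larger $N$. For fixed $N$ and $z$, inequality (6) is an open condition on $\Lambda$.

**Ridge costs.** Fix a smooth function $\rho$ that vanishes on $(-\infty,0]$ and satisfies $0<\rho''\le1$ on $(0,1)$ and $\rho''=0$ elsewhere. A *ridge cost* is a finite sum
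$$
K(t,x)=\sum_i\alpha_i(t)\,\rho\big(\langle F_i(t),x\rangle-\beta_i(t)\big)
$$
with smooth coefficients and $\alpha_i\ge0$. It belongs to $\mathcal L$.

For $\sigma>0$, its *relaxation* $K^\sigma$ is obtained by replacing each $\beta_i$ by $\beta_i+\sigma$. Then $K^\sigma\to K$ as $\sigma\to0$. Since the $F_i$ are bounded on $[0,1]$,
$$
\{u:K[u]=0\}\subset O(K^\sigma).\tag{7}
$$
Consequently, if $\Lambda+K$ steers $\mathcal A$ to $z$ within $\varepsilon$, so does $\Lambda+K^\sigma$ for small $\sigma$.

### 3.2 Confining the iterates to a segment

A *cosine polynomial* is a finite linear combination of the functions $\cos\omega t$, $\omega\in\{0,\pi,2\pi,\dots\}$. For $\omega>0$ in this set, let $\varphi_\omega(t)=\sqrt2\cos\omega t$. These functions are orthonormal, and
$$
y_{\varphi_\omega}(t)=\sqrt2\,(1-\cos\omega t)/\omega^2\ge0,\qquad\|x[\varphi_\omega]\|_\infty=O(1/\omega).\tag{8}
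$$

A *profile* is a cosine polynomial $e$ with nonnegative coefficients and positive constant term, such that $\|e\|=1$ and $\|e\|_\infty\le2$. By (8), $y_e>0$ on $(0,1]$. Since $W(e,u)=y_e^2\,\frac{d}{dt}(y_u/y_e)$ there,
$$
W(e,u)\equiv0\iff\langle b,u\rangle\in\mathbb Re.\tag{9}
$$

A segment $\Sigma=c+[0,R]e$ is *admissible* if $e$ is a profile, $c$ is a cosine polynomial, $0\le R\le\varrho/12$ and $\|c\|_\infty\le2R$. Its points are $Q$-valued.

The next lemma adapts Bruck's argument for even convex functions [6].

**Lemma 3.3.** *Let $c\in O(\Lambda)$ be $E$-valued with $\|c\|_\infty<\varrho$. Let $K\in\mathcal L$ satisfy $K[c]=0$ and $K[c-Pu]=K[c+u]$ for all $u$. Then every orbit of $\mathsf T_{\Lambda+K,\gamma}$ converges strongly to a point of $Z(\Lambda+K)$.*

*Proof.* See Appendix 5.2. ∎

**Lemma 3.4.** *Let $\Sigma=c+[0,R]e\subset O(\Lambda)$ be admissible. For every $\mathcal A$ and $\varepsilon>0$, there is an arbitrarily small $K\in\mathcal L$ such that $\Sigma\subset O(K)$ and $\Lambda+K$ steers $\mathcal A$ within $\varepsilon$ to a map with values in $\Sigma$.*

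*Proof.* Let $\mu>0$ be small, put $\delta=\varepsilon y_e(1)/2$, and define
$$
K_1=\mu\rho\big(y_c-\langle b,x_1\rangle-\delta\big)+\mu\rho\big(\langle b,x_1\rangle-y_c-Ry_e-\delta\big).
$$
Then $\Sigma\subset O(K_1)$. Evaluating at $t=1$ shows that $K_1[c+\xi e]=0$ implies $-\varepsilon/2\le\xi\le R+\varepsilon/2$.

Complete $b=b_1$ to an orthonormal basis $(b_i)$ of $E$. Set $F_1=(-\dot y_eb,\,y_eb)$ and $F_i=(0,b_i)$ for $i\ge2$, and define
$$
K_2=\mu\sum_i\sum_\pm\rho\big(\pm\langle F_i(t),x-x[c](t)\rangle\big).
$$
We have $K_2[c-Pu]=K_2[c+u]$. By (9), the $E$-valued zeros of $K_2[\cdot]$ form the line $c+\mathbb Re$. Thus $Z=Z(\Lambda+K_1+K_2)$ satisfies
$$
\Sigma\subset Z\subset c+[-\varepsilon/2,R+\varepsilon/2]e.
$$

Apply Lemma 3.3 to $\Lambda+K_1$ and $K_2$. The continuous functions $(u,\gamma)\mapsto\operatorname{dist}(\mathsf T^k_{\Lambda+K_1+K_2,\gamma}u,Z)$ decrease to zero. By Dini's theorem, their maximum on $\mathcal A$ is below $\varepsilon/2$ for some $k=N$. Then (6) holds with $z$ the projection of the $N$-th iterate onto $\Sigma$. Take $K=K_1+K_2^\sigma$ with $\sigma$ small, and use (7). ∎

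### 3.3 Realizing projections by state costs

**Definition 3.5.** Let $V$ be a finite-dimensional subspace of $\mathcal H$. A unit vector $\nu\in V$ is *$\kappa$-observable on $V$* if there are a smooth $F:\mathbb R\to\mathbb R^{2m}$ and a nonnegative $\alpha\in C_c^\infty(0,1)$ such that:

1. $\langle F(t),x[u](t)\rangle=\langle\nu,u\rangle$ for all $u\in V$ and $t\in\operatorname{supp}\alpha$;
2. the vector $\tilde\nu\in\mathcal H$ representing $u\mapsto\int_0^1\alpha\langle F,x[u]\rangle\,dt$ satisfies $\|\tilde\nu-\nu\|\le\kappa$.

The first condition lets a state cost read the coordinate $\langle\nu,u\rangle$ on $V$. The second makes its gradient nearly parallel to $\nu$. Nonnegativity of $\alpha$ keeps the cost convex.

**Lemma 3.6.** *Let $\nu$ be $\kappa$-observable on $V$, let $c$ be a cosine polynomial, and put $\Pi=\{u\in c+V:\langle\nu,u-c\rangle\le0\}$. Suppose that $\Lambda$ steers $\mathcal A$ within $\varepsilon$ to a map $z$ with values in $c+V$, and that $z'=\operatorname{Proj}_\Pi z$ takes values in $Z(\Lambda)$. Then there is an arbitrarily small $K\in\mathcal L$ such that $\Pi\subset O(K)$ and $\Lambda+K$ steers $\mathcal A$ to $z'$ within $\varepsilon+2D\kappa$.*

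*Proof.* Let $K=\mu\alpha(t)\rho(\langle F(t),x-x[c](t)\rangle)$. Then $K[\cdot]$ vanishes on $\Pi$, and its gradient at $u\in c+V$ is
$$
\mu\rho'(\langle\nu,u-c\rangle)\,\tilde\nu.\tag{10}
$$
Take $\mu>0$ so small that $\gamma\mu\le1$ on $\mathcal A$ and that (6) holds for $\Lambda+K$, with the same $N$ and $z$. Below, $\phi_1$ and $\mathsf T$ refer to $\Lambda+K$.

Fix $(u,\gamma)\in\mathcal A$ and write $z=z'+\delta_0\nu$, where $0\le\delta_0\le2D$. If $\delta_0=0$, then $z$ is a fixed point and (11) below holds with $\delta_i=0$. Otherwise $\langle\nu,z'-c\rangle=0$, and we define positive numbers $\delta_i,\lambda_i$ by
$$
\delta_i=\delta_{i+1}+\lambda_i,\qquad\lambda_i=\gamma\mu\rho'(\delta_{i+1}).
$$
Since $\rho'$ is positive and nondecreasing on $(0,\infty)$, we have $\delta_i\to0$ uniformly on $\mathcal A$. Since $\rho'(s)\le s$ there, we have $\lambda_i\le\delta_{i+1}$.

Set $z_i=z'+\delta_i\nu$. Both $z_{i+1}$ and $z_{i+1}-\lambda_i\nu$ lie in $[z',z]\subset Z(\Lambda)$. On this segment only $K$ contributes to $\nabla\phi_1$, so (10) gives
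$$
R_{\gamma\phi_1}(z_{i+1}+\lambda_i\tilde\nu)=z_{i+1}-\lambda_i\tilde\nu.
$$
As $z_i=z_{i+1}+\lambda_i\nu$, nonexpansiveness shows that $R_{\gamma\phi_1}z_i$ is within $2\kappa\lambda_i$ of $z_{i+1}-\lambda_i\nu$. The latter point is fixed by $R_{\gamma\phi_2}$. Hence $\|\mathsf Tz_i-z_{i+1}\|\le\kappa\lambda_i$. Summing these errors and using $\sum\lambda_i=\delta_0$, we get
$$
\|\mathsf T^{N+i}u-z'\|\le\|\mathsf T^Nu-z\|+2D\kappa+\delta_i.\tag{11}
$$
Choose $i$ large, and then replace $K$ by $K^\sigma$ with $\sigma$ small. ∎

The following lemma supplies the observable directions.

**Lemma 3.7.** *Let $e$ be a profile, $\theta\in(0,\pi/2)$ and $\kappa>0$. For all sufficiently large $\omega\in\pi\mathbb N$, the vector*
$$
\nu_\omega=\sin\theta\,e-\cos\theta\,\varphi_\omega
$$
*is $\kappa$-observable on $V_\omega=\operatorname{span}(e,\varphi_\omega)$.*

*Proof.* All functionals below depend only on $\langle b,u\rangle$, so we work with scalar controls. For large $\omega$, we have $e\perp\varphi_\omega$.

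*Step 1: duality.* Put $d_\omega=\cos\theta\,e+\sin\theta\,\varphi_\omega$ and $W_\omega=W(e,\varphi_\omega)$. The pair $(\nu_\omega,d_\omega)$ is an orthonormal basis of $V_\omega$, and $W(\nu_\omega,d_\omega)=W_\omega$. Therefore
$$
W(u,d_\omega)=\langle\nu_\omega,u\rangle W_\omega\qquad(u\in V_\omega).
$$
On $\Omega_\omega=\{t\in(0,1):W_\omega(t)\neq0\}$, the quotient $W(u,d_\omega)(t)/W_\omega(t)$ is a linear form in $x[u](t)$ with smooth coefficients. After a cutoff, it satisfies the first condition of Definition 3.5 for any $\alpha\in C_c^\infty(\Omega_\omega)$.

Let $\mathcal C_\omega$ be the convex cone of vectors representing the functionals
$$
u\mapsto\int_0^1\alpha\,\frac{W(u,d_\omega)}{W_\omega}\,dt,\qquad0\le\alpha\in C_c^\infty(\Omega_\omega).
$$
It suffices to prove that $\operatorname{dist}(\nu_\omega,\mathcal C_\omega)\to0$. Let $u_\omega$ be the projection of $\nu_\omega$ onto the polar cone of $\mathcal C_\omega$. Moreau's decomposition gives
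$$
\operatorname{dist}(\nu_\omega,\mathcal C_\omega)^2=\|u_\omega\|^2=\langle\nu_\omega,u_\omega\rangle\le1.\tag{12}
$$
With $\Delta_\omega=W(d_\omega,u_\omega)$, membership in the polar cone means that
$$
W_\omega\Delta_\omega\ge0\quad\text{on }(0,1).\tag{13}
$$
We may restrict to a sequence $\omega\to\infty$ along which $u_\omega\rightharpoonup\bar u$.

*Step 2: the weak limit.* By (8),
$$
\omega^2W_\omega=-y_e\dot\varphi_\omega-\sqrt2\,\dot y_e(1-\cos\omega t).\tag{14}
$$
The first term equals $\sqrt2\,\omega y_e\sin\omega t$ and the second is bounded. Thus, for large $\omega$, the function $W_\omega$ takes both signs on any given subinterval of $(0,1)$.

On the other hand, $\Delta_\omega\to\cos\theta\,W(e,\bar u)$ uniformly. Inequality (13) forces this limit to vanish, so $\bar u=\lambda e$ for some $\lambda$, by (9). Put $\tilde u_\omega=u_\omega-(\lambda/\cos\theta)d_\omega$. Then $\tilde u_\omega\rightharpoonup0$ and $\Delta_\omega=W(d_\omega,\tilde u_\omega)$. Differentiating, we obtain
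$$
\dot\Delta_\omega=y_{d_\omega}\tilde u_\omega-d_\omega y_{\tilde u_\omega}=\cos\theta\,y_e\tilde u_\omega+o(1)\quad\text{in }L^2.
$$

*Step 3: the oscillating part.* Let $0\le\chi\in C_c^\infty(0,1)$. Multiply (13) by $\omega^2\chi/y_e^2$, use (14), and integrate by parts. Since $\Delta_\omega\to0$ uniformly,
$$
0\le-\int\frac{\chi}{y_e}\dot\varphi_\omega\Delta_\omega+o(1)
=\int\frac{\chi}{y_e}\varphi_\omega\dot\Delta_\omega+o(1)
=\cos\theta\int\chi\varphi_\omega\tilde u_\omega+o(1).
$$
The products $\varphi_\omega\tilde u_\omega$ are bounded in $L^2$. Letting $\chi\to1$ in $L^2$ gives $\liminf\langle\varphi_\omega,\tilde u_\omega\rangle\ge0$. Finally,
$$
\langle\nu_\omega,u_\omega\rangle=\langle\nu_\omega,\tilde u_\omega\rangle=o(1)-\cos\theta\,\langle\varphi_\omega,\tilde u_\omega\rangle.
$$
The upper limit of this quantity is nonpositive, and (12) concludes the proof. ∎

### 3.4 Passing to a higher frequency

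We now turn an admissible segment towards a rapidly oscillating direction. We also move its endpoint, so that every point of the old segment ends at a positive distance from the new endpoint.

**Lemma 3.8.** *Let $\Sigma=c+[0,R]e\subset O(\Lambda)$ be admissible, $0<\eta\le\varrho/12-R$ and $0<\varepsilon\le1/2$. Suppose that $\Lambda$ steers $\mathcal A$ within $\varepsilon$ to $c+\xi e$, where $\xi:\mathcal A\to[0,R]$. Then there are a profile $e^+$, a frequency $\omega\ge1/\varepsilon$ and an arbitrarily small $K\in\mathcal L$ such that, with $c^+=c-\eta e^+$:*

1. *$\|e^+-\varphi_\omega\|_\infty\le\varepsilon$;*
2. *$\Sigma^+=c^++[0,R+\eta]e^+$ is admissible and contained in $O(\Lambda+K)$;*
3. *$\Lambda+K$ steers $\mathcal A$ within $2\varepsilon$ to a map $c^++\xi^+e^+$ with $\max(\xi,\eta)-\varepsilon\le\xi^+$ and $0\le\xi^+\le R+\eta$.*

*Proof. Step 1: parameters.* Choose $\theta\in(0,\pi/2)$ so close to $\pi/2$ that
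$$
c-\eta\cos\theta\,e\in O(\Lambda),\qquad2\cos\theta+\sqrt2(1-\sin\theta)\le\varepsilon.
$$
Choose an integer $M$ with $\cos^M(\theta/M)\ge1-\varepsilon$. Put $\theta_i=i\theta/M$ and $\kappa=\varepsilon/(2DM)$.

Now take $\omega\ge1/\varepsilon$ large. By Lemma 3.7, we can ensure that $e\perp\varphi_\omega$ and that each vector
$$
\nu_i=\sin\theta_i\,e-\cos\theta_i\,\varphi_\omega,\qquad1\le i\le M,
$$
is $\kappa$-observable on $V=\operatorname{span}(e,\varphi_\omega)$. The compact segment $c+[-\eta\cos\theta,R]e$ lies in the open set $O(\Lambda)$. By (8), we can therefore also ensure that
$$
\mathcal R=c+[-\eta\cos\theta,R]e+[-R-\eta,R+\eta]\varphi_\omega\subset O(\Lambda).
$$
The points of $\mathcal R$ have uniform norm at most $6(R+\eta)\le\varrho$, so they are $Q$-valued.

Define $e^+=\cos\theta\,e+\sin\theta\,\varphi_\omega$. The first claim holds, and $\|e^+\|_\infty\le\sqrt2+1/2<2$. Hence $e^+$ is a profile and $\Sigma^+$ is admissible.

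*Step 2: plane geometry.* In the plane $c+V$, take $c^+$ as origin and $(e,\varphi_\omega)$ as axes. Let $S_i$ consist of the origin and the points with polar angle in $[\theta_i,\theta]$, radius at most $R+\eta$, and first coordinate at most $R+\eta\cos\theta$. Then
$$
\mathcal R\supset S_0\supset S_1\supset\dots\supset S_M=\Sigma^+.
$$
The point $c+\xi e=c^++\eta e^++\xi e$ lies in $S_0$ and has radius at least $\max(\xi,\eta)$.

Let $\Pi_i=\{u\in c^++V:\langle\nu_i,u-c^+\rangle\le0\}$. This half-plane contains $S_i$. Projection onto it sends each point of $S_{i-1}\setminus S_i$ to the ray of angle $\theta_i$. It decreases the first coordinate and multiplies the radius by a factor in $[\cos(\theta/M),1]$. In particular, it maps $S_{i-1}$ into $S_i$.

*Step 3: the costs.* Apply Lemma 3.6 successively to $\Pi_1,\dots,\Pi_M$, obtaining $K_1,\dots,K_M$. Before the $i$-th application, the target takes values in $S_{i-1}$, and
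$$
S_{i-1}\subset O(\Lambda+K_1+\dots+K_{i-1}).
$$
Since $S_{i-1}$ consists of $Q$-valued controls, the hypotheses of that lemma hold. The inclusion persists at the next step because $S_i\subset S_{i-1}\cap\Pi_i$.

Take $K=\sum_iK_i$. The final accuracy is $\varepsilon+2DM\kappa=2\varepsilon$. The final target lies in $\Sigma^+$, with radius at least $(1-\varepsilon)\max(\xi,\eta)\ge\max(\xi,\eta)-\varepsilon$. ∎

### 3.5 Construction of the example

**Theorem 3.9.** *Under Assumption B, there are an arbitrarily small $\Lambda\in\mathcal L$, integers $N_j\to\infty$ and frequencies $\omega_j\to\infty$ with the following properties.*

1. *The function $\phi$ has a unique minimizer $u^*$. It is continuous, $\|u^*\|_\infty\le\varrho/6$, and $\phi(u^*)=0$.*
2. *For every constant stepsize $\gamma>0$ and every $u_0\in\mathcal H$, there is $r=r(u_0,\gamma)\ge0$ such that*
$$
v_k\rightharpoonup u^*,\qquad\|v_k-u^*\|\to r,\qquad\|v_{N_j}-u^*-r\varphi_{\omega_j}\|\to0.
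$$
3. *If $u_0\in C^{0,1/2}$, then $r(u_0,\gamma)>0$ for every $\gamma>0$.*

*Proof. Step 1: induction.* For $j\ge1$, put $\eta_j=2^{-j}\varrho/12$, $\varepsilon_j=\eta_j/10$, and
$$
\mathcal A_j=\{u:\|u\|_{C^{0,1/2}}\le j\}\times[1/j,j].
$$
These sets are compact by Ascoli's theorem. Fix a complete metric on $\mathcal L$ and a closed ball $B_0$ around $\Lambda_0=0$. Let $\Sigma_0=\{0\}$, with $c_0=0$, $R_0=0$ and $e_0=1$.

Suppose that $\Sigma_{j-1}=c_{j-1}+[0,R_{j-1}]e_{j-1}\subset O(\Lambda_{j-1})$ and a closed ball $B_{j-1}$ around $\Lambda_{j-1}$ have been constructed. Lemma 3.4 gives $\Lambda_j'$ in the interior of $B_{j-1}$, with $\Sigma_{j-1}\subset O(\Lambda_j')$, that steers $\mathcal A_j$ within $\varepsilon_j$ to a map $c_{j-1}+\xi_j'e_{j-1}$.

Apply Lemma 3.8 to $\Lambda_j'$, with $\eta_j$ and $\varepsilon_j$. It gives $\Lambda_j$ in the interior of $B_{j-1}$, a frequency $\omega_j$, an admissible segment $\Sigma_j=c_j+[0,R_j]e_j\subset O(\Lambda_j)$ with $R_j=R_{j-1}+\eta_j$, and a map $\xi_j$ such that
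$$
\xi_j\ge\max(\xi_j',\eta_j)-\varepsilon_j.\tag{15}
$$
For some $N_j\ge j$, the inequality
$$
\sup_{(u,\gamma)\in\mathcal A_j}\|\mathsf T^{N_j}_{\Lambda,\gamma}u-c_j-\xi_j(u,\gamma)e_j\|<2\varepsilon_j\tag{16}
$$
holds at $\Lambda=\Lambda_j$. Choose a closed ball $B_j\subset B_{j-1}$ around $\Lambda_j$, with radius in $(0,2^{-j}]$, on which (16) holds.

*Step 2: a lower bound on the amplitudes.* Let $j\ge2$. We have $\Lambda_j'\in B_{j-1}$ and $\Sigma_{j-1}\subset Z(\Lambda_j')$. Thus $\Lambda_j'$ also steers $\mathcal A_{j-1}$ to $c_{j-1}+\xi_{j-1}e_{j-1}$ within $2\varepsilon_{j-1}$. Comparing the two targets at a late iteration gives
$$
|\xi_j'-\xi_{j-1}|\le\varepsilon_j+2\varepsilon_{j-1}\quad\text{on }\mathcal A_{j-1}.
$$
By (15), $\xi_j\ge\xi_{j-1}-3\varepsilon_{j-1}$ there, and $\xi_i\ge9\varepsilon_i$ on $\mathcal A_i$. Summing, we find
$$
\xi_j\ge3\varepsilon_i\quad\text{on }\mathcal A_i,\text{ for all }j\ge i.\tag{17}
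$$

*Step 3: the limit.* The costs $\Lambda_j$ converge to some $\Lambda\in\bigcap_jB_j$, which satisfies (16) for every $j$. Since $c_j=c_{j-1}-\eta_je_j$, the $c_j$ converge uniformly to a continuous $E$-valued control $u^*$ with $\|u^*\|_\infty\le\varrho/6$. Passing to the limit in $\Lambda_j[c_j]=0$ gives $u^*\in Z(\Lambda)$. Therefore
$$
r(u,\gamma)=\lim_k\|\mathsf T^k_{\Lambda,\gamma}u-u^*\|
$$
exists and is 1-Lipschitz in $u$.

Let $u\in C^{0,1/2}$ and $\gamma>0$, so that $(u,\gamma)$ belongs to some $\mathcal A_i$. By (16) and $\|e_j-\varphi_{\omega_j}\|\to0$, we have $\xi_j(u,\gamma)\to r(u,\gamma)$ and
$$
\|\mathsf T^{N_j}_{\Lambda,\gamma}u-u^*-r(u,\gamma)\varphi_{\omega_j}\|\to0.\tag{18}
$$
Inequality (17) gives $r(u,\gamma)>0$. The expression in (18) is 2-Lipschitz in $u$, so (18) extends to all $u\in\mathcal H$ by density.

If $u\in Z(\Lambda)$, its orbit is constant, and (18) forces $u=u^*$ because $\varphi_{\omega_j}\rightharpoonup0$. Hence $u^*$ is the unique minimizer. The statements about $v_k$ now follow from Lemma 3.1. ∎

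## 4 Consequences for the optimal control problem

### 4.1 Characterization of the control costs

**Theorem 4.1.** *Let $\ell_0$ and $\psi$ satisfy Assumption A, and suppose that $h=\ell_0+\psi$ violates* (U)*. Take $T=J=1$ and the dynamics* (4)*. There are a $C^\infty$ running cost $\ell_1(t,x)\ge0$, convex in $x$, and a $C^\infty$ convex terminal cost $g$, bounded below, such that:*

1. *Problem 1.1 has a unique solution $u^*$, which is continuous;*
2. *every DRS sequence with $u_0\in C^{0,1/2}$ satisfies*
$$
v_k-w_k\to0,\qquad v_k\rightharpoonup u^*,\qquad\lim_k\|v_k-u^*\|>0,\tag{19}
$$
*and thus has no strong cluster point;*
3. *for each constant stepsize,* (19) *holds for all $u_0$ in an open dense subset of $\mathcal H$.*

*Proof. Step 1: normalization.* Since $h$ is lsc with bounded domain, $h-\langle q,\cdot\rangle$ has a minimizer for every $q$. Choose $q$ for which it has several, and let $\bar a$ lie in the relative interior of the set of minimizers. Put $s=\nabla\ell_0(\bar a)-q$, so that $-s\in\partial\psi(\bar a)$. The functions
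$$
\tilde\ell_0(a)=\ell_0(\bar a+a)-\ell_0(\bar a)-\langle\nabla\ell_0(\bar a),a\rangle,\qquad
\tilde\psi(a)=\psi(\bar a+a)-\psi(\bar a)+\langle s,a\rangle
$$
satisfy Assumption B. Theorem 3.9 provides a cost $\Lambda$, with functionals $\tilde\phi_1,\tilde\phi_2$ and minimizer $\tilde u^*$. Set $\ell_1(t,x)=\Lambda(t,x-x[\bar a](t))$ and $u^*=\bar a+\tilde u^*$.

For the moment, take the linear terminal cost $-\langle q,x_2\rangle$. Up to additive constants,
$$
\phi_1(\bar a+u)=\tilde\phi_1(u)+\langle s,u\rangle,\qquad\phi_2(\bar a+u)=\tilde\phi_2(u)-\langle s,u\rangle.
$$
So $u^*$ is the unique solution. For a constant stepsize, the optimality conditions in (1) show that
$$
(u_k,v_k,w_k)\mapsto(u_k-\bar a-\gamma s,\ v_k-\bar a,\ w_k-\bar a)\tag{20}
$$
sends DRS sequences of this problem to DRS sequences of the normalized one.

*Step 2: a terminal cost bounded below.* Let $M=1+|q|\sup_{a\in\operatorname{dom}\psi}|a|$. Choose a smooth convex function $\chi$ that is bounded below and equals the identity on $[-M,\infty)$. Set $g(x)=\chi(-\langle q,x_2\rangle)$. This leaves $\phi$ unchanged, and Assumption A holds once time is appended to the state.

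The function $\phi_1$ is convex, so $v_k-w_k\to0$ along any DRS sequence. Since $w_k$ takes values in $\operatorname{dom}\psi$, we have $-\langle q,x_2[v_k](1)\rangle>-M$ for large $k$. A tail of the sequence is therefore a constant-stepsize DRS sequence for the linear terminal cost. By (20) and Theorem 3.9, $v_k\rightharpoonup u^*$ and $\|v_k-u^*\|$ converges.

*Step 3: positivity of the limit.* By (2),
$$
v_k(t)=\operatorname{Prox}_{\gamma_k\ell_0}\big(u_k(t)+\gamma_k\zeta[v_k](t)\big),\qquad
w_k(t)=\operatorname{Prox}_{\gamma_k\psi}\big(2v_k(t)-u_k(t)\big).
$$
As observed in [9, Section 4], these formulas preserve $C^{0,1/2}$. If $u_0\in C^{0,1/2}$, the tail thus starts in $C^{0,1/2}$, and the limit is positive by Theorem 3.9.

For a constant stepsize, each map $u_0\mapsto v_k$ is nonexpansive. The limit is then continuous in $u_0$, so it is positive on an open set containing $C^{0,1/2}$. ∎

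**Theorem 4.2.** *Let $\ell_0$ and $\psi$ satisfy Assumption A. Consider the instances of Problem 1.1 that satisfy Assumption A with this $\ell_0$ and with $\psi_j=\psi$ for all $j$. The following are equivalent.*

1. *The control cost $\ell_0+\psi$ satisfies* (U)*.*
2. *In every instance, $(v_k)$ is relatively compact for every DRS sequence with vanishing residual.*
3. *In every instance with convex $\phi_1$, at least one DRS sequence started in $C^{0,1/2}$ has a strong cluster point.*

*Proof.* Theorem 2.1 gives $1\Rightarrow2$. The residual vanishes for convex instances, so $2\Rightarrow3$. Theorem 4.1 gives $3\Rightarrow1$. ∎

### 4.2 Weak cluster points in the abstract setting

For control problems, Theorem 2.1 shows that weak cluster points are stationary. This fails under the abstract Assumptions A and B of [9], which answers the question in [9, Remark 2.9].

**Corollary 4.3.** *Let $\phi_2$ be the indicator function of $\{u\in L^2(0,1):|u|\le1\text{ a.e.}\}$. There are a weakly lsc function $\hat\phi_1$, bounded below and with $\hat L$-Lipschitz gradient, and a stepsize $\gamma<1/(2\hat L)$, such that the DRS sequence for $\hat\phi_1+\phi_2$ started at $0$ converges weakly to a nonstationary point.*

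*Proof.* Take $\phi_1$ from Theorem 3.9 in the model case, and let $L>0$ be a Lipschitz constant of its gradient. Fix $\gamma<1/(2L)$ and $u_0=0$. If $v_k=u^*$ for some $k$, then $u_k=u^*$ because $\nabla\phi_1(u^*)=0$, contradicting $r(0,\gamma)>0$. Hence $\delta=\inf_k\|v_k-u^*\|>0$.

Choose $\hat u$ with $0<\|\hat u-u^*\|<\delta/2$. Let $\chi$ be smooth, nondecreasing and constant on $[\delta^2/4,\infty)$, with $\chi'(\|u^*-\hat u\|^2)>0$. For small $\mu>0$, the function
$$
\hat\phi_1=\phi_1+\mu\chi(\|\cdot-\hat u\|^2)
$$
has the required regularity, with $\gamma<1/(2\hat L)$.

Its proximal subproblems are strongly convex, and $\nabla\hat\phi_1(v_k)=\nabla\phi_1(v_k)$ for all $k$. The DRS sequence is therefore unchanged. However, $\nabla\hat\phi_1(u^*)\neq0$, while $\partial\phi_2(u^*)=\{0\}$ because $\|u^*\|_\infty<1$. ∎

**Remark 4.4.** The state cost in Theorem 4.1 depends on time and is obtained by a limiting procedure. We do not know whether it can be chosen real analytic. We also do not know whether a convex example with bounded controls exists for the scalar single integrator $\dot x=u$.

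## 5 Appendix

### 5.1 Proof of Lemma 3.1

*Part 1.* Both reflected operators are nonexpansive, so $\mathsf T_{\Lambda,\gamma}$ is nonexpansive. If $v=\operatorname{Prox}_{\gamma\phi_i}u$, then $v=\operatorname{Prox}_{\gamma'\phi_i}(v+\frac{\gamma'}\gamma(u-v))$. Hence
$$
\|\operatorname{Prox}_{\gamma'\phi_i}u-v\|\le|1-\gamma'/\gamma|\,\|u-v\|,
$$
which gives continuity in $(u,\gamma)$.

Let $\tilde\phi_1$ correspond to another cost $\tilde\Lambda$. The point $v=\operatorname{Prox}_{\gamma\phi_1}u$ also equals $\operatorname{Prox}_{\gamma\tilde\phi_1}(u+\gamma\nabla(\tilde\phi_1-\phi_1)(v))$. Consequently,
$$
\|\mathsf T_{\tilde\Lambda,\gamma}u-\mathsf T_{\Lambda,\gamma}u\|\le\gamma\|\nabla(\tilde\phi_1-\phi_1)(v)\|\le C\gamma\sup_{[0,1]\times\mathbb R^{2m}}|\nabla_x(\tilde\Lambda-\Lambda)|,
$$
where $C$ is the norm of $u\mapsto x[u]$ as an operator into $L^2$. After $N$ iterations, the bound is multiplied by at most $N$.

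*Part 2.* A point of $Z(\Lambda)$ minimizes both $\phi_1$ and $\phi_2$, so both proximal operators fix it. We have
$$
u_k=v_k+\gamma s_k,\qquad u_{k+1}=w_k+\gamma s_k,\qquad\gamma(s_k+s_k')=v_k-w_k.
$$
Expanding the squares gives $a_k=\|u_k-c\|^2-\|u_{k+1}-c\|^2$. The subgradient inequalities evaluated at $c$ give (5). Thus $a_k\ge0$ and $\sum a_k<\infty$.

Since $\phi_1\ge0$ has an $L$-Lipschitz gradient, $\|s_k\|^2\le2L\phi_1(v_k)\to0$. Hence $u_k-v_k\to0$. The last claim follows from (5) and weak lower semicontinuity. ∎

### 5.2 Proof of Lemma 3.3

We use the notation of Lemma 3.1 for the cost $\Lambda+K$ and the point $c\in Z(\Lambda+K)$. Set $z_l=P(w_l-c)$.

*Step 1: the component orthogonal to $E$.* By (5) and $v_l-w_l\to0$, we have $\int(\ell_0+\psi)(w_l)\to0$. The function $\ell_0+\psi$ is lsc, has a bounded domain, and vanishes only in $E$. It therefore has a positive lower bound on $\{a:\operatorname{dist}(a,E)\ge\delta\}$ for each $\delta>0$. Thus $w_l-Pw_l\to0$ in measure, and in $\mathcal H$ by uniform boundedness. It follows that
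$$
z_l-(u_l-c)\to0.\tag{21}
$$

*Step 2: a reflected test point.* The $z_l$ are uniformly bounded. We can thus fix $\lambda\in(0,1/2]$ such that every $c-\lambda z_l$ is $Q$-valued and belongs to $O(\Lambda)$. Then $\phi_2(c-\lambda z_l)=0$. By symmetry and convexity,
$$
\phi_1(c-\lambda z_l)=K[c+\lambda(w_l-c)]\le K\big[\tfrac12(c+w_l)\big]\le\tfrac12K[v_l]+\tfrac12K[c+w_l-v_l]\le Ca_l.
$$
The last step uses (5) and the bound $K[c+u]\le C'\|u\|^2$. This bound holds because $K[\cdot]$ has a Lipschitz gradient and attains its minimum $0$ at $c$.

The subgradient inequalities evaluated at $c-\lambda z_l$ now give, for all $i$ and $l$,
$$
-\lambda\langle s_i,z_l\rangle\le\langle s_i,v_i-c\rangle+Ca_l,\qquad-\lambda\langle s_i',z_l\rangle\le\langle s_i',w_i-c\rangle.
$$
Since $u_{i+1}-u_i=-\gamma(s_i+s_i')$, summing over $k\le i<l$ yields
$$
\lambda\langle u_l-u_k,z_l\rangle\le\tfrac12\sum_{i\ge k}a_i+\gamma C\,l\,a_l.\tag{22}
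$$

*Step 3: strong convergence.* As $\sum a_l<\infty$, there is a subsequence along which $la_l\to0$ and $u_l\rightharpoonup\bar u$, with $\bar u\in Z(\Lambda+K)$. Along it, (21) and (22) give, for each fixed $k$,
$$
\limsup_l\|u_l-c\|^2\le\langle u_k-c,\bar u-c\rangle+\frac1{2\lambda}\sum_{i\ge k}a_i.
$$
Let $k\to\infty$ along the same subsequence. We obtain $\limsup_l\|u_l-c\|\le\|\bar u-c\|$, so the subsequence converges strongly. Since $\bar u$ is a fixed point of a nonexpansive map, the whole orbit converges to it. ∎
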